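\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inter}{int}

\title{A Short Proof of Local Input-to-State Stability for\\ Distributed Suboptimal Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed model predictive controller can afford only finitely many communication rounds per sampling period. For linear agents with polyhedral coupling constraints, Belgioioso et al.\ proved that regularized accelerated dual ascent still gives a locally input-to-state stable closed loop, if the regularization is small and the number of rounds is large. We give a short proof under the hypotheses their argument uses: standard terminal conditions, an origin interior to the feasible set, and the usual step size bound. We read the regularized problem as a soft-constrained control problem and use its own value function as a Lyapunov function. No sensitivity analysis of quadratic programs and no small-gain theorem is needed. The proof allows active constraints and covers every positive regularization parameter. If the coupling constraints hold strictly at the origin, then one round per period and any positive step size suffice, on a possibly smaller neighbourhood.
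\end{abstract}

\section{Introduction}

Vehicle platoons, robot teams and power networks consist of many agents that act locally but must respect shared limits. Model predictive control (MPC) handles such limits by solving an optimal control problem (OCP) at each sampling instant. In a network this takes repeated exchanges of messages, and only finitely many fit into one sampling period. The input that reaches the plant is therefore suboptimal, and the stability theory of exact MPC does not apply directly.

\citet{belgioioso2022} study this question for decoupled linear time-invariant (LTI) agents with coupling inequality constraints. Their controller stores an estimate of the multipliers of these constraints and improves it by $\ell$ rounds of accelerated dual ascent (ADA) per period. The dual problem is regularized with a parameter $\eps>0$. Their main result (Theorem~4) states that, for small $\eps$ and large $\ell$, the closed loop remains feasible and is locally input-to-state stable (LISS).

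Their proof treats the regularization as a perturbation of exact MPC. Bounding this perturbation takes an error estimate of \citet{koshal2011} and the outer Lipschitz continuity of polyhedral mappings \citep{dontchev2009}. Multi-parametric quadratic programming \citep{bemporad2002} is invoked twice, to show that the exact and the regularized solutions are Lipschitz in the state. A nonlinear small-gain theorem \citep{jiang2004} then closes the loop.

In this paper, we prove the same theorem without these tools. Regularizing the dual amounts to adding a quadratic penalty to the stage cost. The regularized controller is thus an exact MPC law for another cost, and there is no perturbation to bound. The square root of its value function is convex, hence locally Lipschitz in the interior of its domain. It also bounds the size of the multipliers, so we never need to know how they vary with the state. One induction then gives feasibility and stability together. Besides elementary convex analysis, we import only the convergence rate of the accelerated gradient method, which the original proof also uses.

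Under Assumption~\ref{ass:main} below and the usual step size bound, this yields LISS for every $\eps>0$ and all sufficiently large $\ell$, on a region where constraints may be active (Theorem~\ref{thm:main}). If the coupling constraints hold strictly at the origin, the convergence rate can be dropped too: LISS then holds for every $\ell\ge1$ and every positive step size, on a possibly smaller region (Theorem~\ref{thm:one}).

The individual ingredients have precedents. The link between dual regularization and quadratic penalties is classical, see e.g.\ \citet{nesterov2005}. The penalized problem even appears in \citet[Appendix~C]{belgioioso2022}, where it serves only to prove Lipschitz continuity of the solution. Stability of soft-constrained MPC is studied by \citet{scokaert1999} and \citet{zeilinger2014}, and the shifted input sequence that we use is standard \citep{mayne2000}. Viewing plant and optimizer as interconnected systems is the approach of time-distributed optimization \citep{liao2020}. Lyapunov functions that combine the root of a value function with the optimizer error are used by \citet{zanelli2021}, \citet{leung2021} and \citet{karapetyan2023}, together with a Lipschitz solution mapping. Taking a maximum of two such quantities follows \citet{jiang1996}. For ADMM-based MPC, \citet{schulze2019} show that near the origin the multipliers vanish and the loop is linear; Theorem~\ref{thm:one} applies their idea to dual ascent. \citet{srikanthan2024} treat ADMM with active constraints by a small-gain argument. Our contribution is to base the whole analysis of the regularized scheme on the penalized value function.

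\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|x\|_W^2=x^\top Wx$, and $\|d\|_\infty=\sup_t\|d_t\|$. Inequalities between vectors and the positive part $[\cdot]_+$ are componentwise. $\mc K$ and $\mc{KL}$ are the usual classes of comparison functions. A matrix is Schur if its spectral radius is less than one.

\section{Problem Setting}

The setting is that of \citet{belgioioso2022}. Agent $i\in\{1,\dots,M\}$ evolves as $x^i_{t+1}=A^ix^i_t+B^iu^i_t+d^i_t$, where $d^i_t$ is a disturbance. Stacking the agents gives
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+d_t,\qquad x_t\in\R^n,\quad u_t\in\R^m .
\end{equation}
There are local constraints and $p$ coupling constraints,
\begin{equation}\label{eq:constraints}
x\in\mc X,\qquad u\in\mc U,\qquad E_uu+E_xx\le\bar b .
\end{equation}
The sets $\mc X$, $\mc U$ and the terminal set $\mc X_f$ are products of closed polyhedra, one for each agent. The matrices $A,B$ and the weights $Q,R,P$ are block diagonal.

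Fix a horizon $N\ge1$ and let $\mc H=\{0,\dots,N-1\}$. A state $x$ and an input sequence $\nu=(\nu_k)_{k\in\mc H}$ determine the predictions $\xi_0=x$, $\xi_{k+1}=A\xi_k+B\nu_k$. The OCP is
\begin{equation}\label{eq:ocp}
\min_{\nu\in\mc Z(x)} f(\nu,x)\quad\text{s.t.}\quad g(\nu,x)\le0,
\end{equation}
where
\begin{align*}
f(\nu,x)&=\tfrac12\|\xi_N\|_P^2+\tfrac12\sum_{k\in\mc H}\big(\|\xi_k\|_Q^2+\|\nu_k\|_R^2\big),\\
\mc Z(x)&=\{\nu \mid \xi_k\in\mc X,\ \nu_k\in\mc U\ \text{for all }k\in\mc H,\ \xi_N\in\mc X_f\},\\
g(\nu,x)&=(E_u\nu_k+E_x\xi_k-\bar b)_{k\in\mc H}=:E\nu+Fx-b .
\end{align*}
Here $b$ consists of $N$ copies of $\bar b$. We write $\Gamma_N$ for the set of states at which \eqref{eq:ocp} is feasible.

\begin{assumption}\label{ass:main}
The data satisfy the following conditions.
\begin{enumerate}[(i)]
\item $Q$, $R$ and $P$ are positive definite.
\item For some gain $K$, the set $\mc X_f$ is invariant and constraint admissible: if $x\in\mc X_f$, then $(A-BK)x\in\mc X_f$ and $(x,-Kx)$ satisfies \eqref{eq:constraints}. Moreover,
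\begin{equation}\label{eq:terminal}
\|(A-BK)x\|_P^2+\|x\|_Q^2+\|Kx\|_R^2\le\|x\|_P^2\qquad\forall x\in\R^n .
\end{equation}
\item $0\in\inter\Gamma_N$.
\end{enumerate}
\end{assumption}

Items (i) and (ii) come from Assumption~1 of \citet{belgioioso2022}. Admissibility includes the coupling constraints, as their descent estimate for exact MPC also requires. Item (iii) is stated and used in their Appendix~B, and it holds whenever $\mc X_f$ is a neighbourhood of the origin. Without it, an arbitrarily small disturbance could move a plant at rest out of $\Gamma_N$.

\section{Distributed Optimization Strategy}

Given a state $x\in\Gamma_N$ and a multiplier estimate $\lambda\in\R^{Np}$, the agents compute
\begin{equation}\label{eq:v}
v(\lambda,x)=\argmin_{\nu\in\mc Z(x)}\ f(\nu,x)+\lambda^\top g(\nu,x).
\end{equation}
This problem splits into one quadratic program per agent. Its solution is unique, because the constant Hessian $H=\nabla_\nu^2f$ is positive definite. Let $q(\lambda,x)\in\R^m$ be the first input of the sequence $v(\lambda,x)$.

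The semi-decentralized ADA \citep[Algorithm~1]{belgioioso2022} has a step size $\alpha>0$ and a regularization parameter $\eps>0$. It starts from $y_0=\mu_0=\lambda$ and $\theta_0=1$, and repeats
\begin{subequations}\label{eq:ada}
\begin{align}
\mu_{j+1}&=\big[y_j+\alpha\big(g(v(y_j,x),x)-\eps y_j\big)\big]_+,\label{eq:proj}\\
y_{j+1}&=\mu_{j+1}+\frac{\theta_j-1}{\theta_{j+1}}(\mu_{j+1}-\mu_j),\qquad
\theta_{j+1}=\tfrac12\Big(1+\sqrt{1+4\theta_j^2}\Big).\label{eq:momentum}
\end{align}
\end{subequations}
Each iteration is one communication round with a coordinator. The output after $\ell$ rounds is $\mc T^\ell(\lambda,x)=y_\ell$, and the closed loop is
\begin{equation}\label{eq:loop}
x_{t+1}=Ax_t+Bq(\lambda_t,x_t)+d_t,\qquad \lambda_{t+1}=\mc T^\ell(\lambda_t,x_{t+1}).
\end{equation}

\subsection{Algorithm Derivation and Convergence Analysis}

The iteration \eqref{eq:ada} is the accelerated projected gradient method for minimizing, over $\lambda\ge0$, the regularized dual cost
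\begin{equation}\label{eq:dual}
\psi(\lambda,x)=\frac\eps2\|\lambda\|^2+\max_{\nu\in\mc Z(x)}\big\{-f(\nu,x)-\lambda^\top g(\nu,x)\big\}.
\end{equation}

\begin{lemma}\label{lem:dual}
Let Assumption~\ref{ass:main} hold, and let $\eps>0$ and $x\in\Gamma_N$. Then
\begin{enumerate}[(i)]
\item $v(\cdot,x)$ is Lipschitz with constant $L_v=\|H^{-1}\|\|E\|$;
\item $\psi(\cdot,x)$ is $\eps$-strongly convex, with gradient $\nabla\psi(\lambda,x)=\eps\lambda-g(v(\lambda,x),x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Delta=v(\lambda,x)-v(\lambda',x)$. Adding the first-order conditions of \eqref{eq:v} at $\lambda$ and $\lambda'$ gives $\|\Delta\|_H^2\le(\lambda'-\lambda)^\top E\Delta$, so $\|\Delta\|\le L_v\|\lambda-\lambda'\|$.

(ii) The last term of \eqref{eq:dual} is a maximum of affine functions of $\lambda$. It is therefore convex, with subgradient $-g(v(\lambda,x),x)$. This subgradient is continuous in $\lambda$ by (i), so it is the gradient.
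\end{proof}

Hence $\psi(\cdot,x)$ has a unique minimizer over $\lambda\ge0$, which we call $S(x)$. From now on, $L$ is any Lipschitz constant of $\nabla\psi(\cdot,x)$ valid for all $x\in\Gamma_N$, for instance $\eps+\|E\|L_v$.\footnote{This is the role of the constant in \citet[Theorem~3]{belgioioso2022}. The closed formula in their Lemma~1 can be too small. In Section~\ref{sec:example} it gives $\eps+\sqrt2/3$, while the gradient attains the slope $\eps+2/3$. Theorem~\ref{thm:one} does not depend on this constant.} We quote the following standard rate.

\begin{thm}[{\citealp[Theorem~4.4]{beck2009}; \citealp[Theorem~10.34]{beck2017}}]\label{thm:fista}
Let $\chi:\R^{Np}\to\R$ be convex with $L$-Lipschitz gradient, let $\lambda^*$ minimize $\chi$ over $\lambda\ge0$, and let $0<\alpha\le1/L$. From any $y_0=\mu_0$ and $\theta_0=1$, the iteration $\mu_{j+1}=[y_j-\alpha\nabla\chi(y_j)]_+$ with \eqref{eq:momentum} satisfies
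\[
\chi(\mu_j)-\chi(\lambda^*)\le\frac{2\|\mu_0-\lambda^*\|^2}{\alpha(j+1)^2}\qquad\forall j\ge1 .
\]
\end{thm}

\section{Stability and Robustness Analysis}

Let $e_t=\lambda_t-S(x_t)$ be the optimizer error. The loop \eqref{eq:loop} is \emph{LISS} if there are $\omega\in\mc{KL}$ and $\gamma\in\mc K$ such that, whenever $\|(x_0,e_0)\|$ and $\|d\|_\infty$ are small enough,
\[
x_t\in\Gamma_N\quad\text{and}\quad\|(x_t,e_t)\|\le\omega(\|(x_0,e_0)\|,t)+\gamma(\|d\|_\infty)\qquad\forall t\ge0 .
\]
This is the conclusion of \citet[Theorem~4]{belgioioso2022}, in the same coordinates.

The analysis rests on the penalized cost and the root of its optimal value,
\begin{equation}\label{eq:phi}
J(\nu,x)=2f(\nu,x)+\frac1\eps\big\|[g(\nu,x)]_+\big\|^2,\qquad
\phi(x)=\min_{\nu\in\mc Z(x)}\sqrt{J(\nu,x)},
\end{equation}
with $\phi(x)=\infty$ if $\mc Z(x)$ is empty. Let $a>0$ be the square root of the smallest eigenvalue of $Q$.

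\begin{lemma}\label{lem:value}
Let Assumption~\ref{ass:main} hold and let $\eps>0$. Then
\begin{enumerate}[(i)]
\item $\phi$ is convex, $\phi(0)=0$, and $\phi(x)\ge a\|x\|$ for all $x$;
\item for $x\in\Gamma_N$, the sequence $\nu^*=v(S(x),x)$ attains the minimum in \eqref{eq:phi}, and
\[
\phi(x)^2=2f(\nu^*,x)+\eps\|S(x)\|^2;
\]
\item for $x\in\Gamma_N$, the successor $z=Ax+Bq(S(x),x)$ satisfies $\phi(z)^2\le\phi(x)^2-a^2\|x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\sqrt J$ is the Euclidean norm of $(\sqrt{2f},[g]_+/\sqrt\eps)$. The entries of this vector are nonnegative and convex in $(\nu,x)$, so $\sqrt J$ is jointly convex. The set $\{(\nu,x)\mid\nu\in\mc Z(x)\}$ is a polyhedron, so minimizing over $\nu$ preserves convexity. The lower bound follows from $J\ge\|x\|_Q^2$.

By \eqref{eq:terminal}, $A-BK$ is Schur, so the nonempty closed invariant set $\mc X_f$ contains $0$. By admissibility, $\nu=0$ is feasible for \eqref{eq:ocp} at $x=0$. Thus $\phi(0)=0$.

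(ii) By Lemma~\ref{lem:dual}(ii), optimality of $S(x)$ means that $S(x)$ and $\eps S(x)-g(\nu^*,x)$ are nonnegative and orthogonal. Equivalently,
\begin{equation}\label{eq:penalty}
\eps S(x)=[g(\nu^*,x)]_+ .
\end{equation}
Hence $\frac12\nabla_\nu J(\nu^*,x)=\nabla_\nu f(\nu^*,x)+E^\top S(x)$. The first-order condition of \eqref{eq:v} at $\lambda=S(x)$ is therefore also the first-order condition for $\nu^*$ to minimize the convex function $J(\cdot,x)$ over $\mc Z(x)$. Substituting \eqref{eq:penalty} into $J$ gives the formula.

(iii) We have $J(\nu,x)=\|\xi_N\|_P^2+\sum_{k\in\mc H}h(\xi_k,\nu_k)$, with stage cost
\[
h(\xi,u)=\|\xi\|_Q^2+\|u\|_R^2+\eps^{-1}\big\|[E_uu+E_x\xi-\bar b]_+\big\|^2 .
\]
Let $\xi_k$ be the predictions under $\nu^*$, so that $\xi_1=z$. By Assumption~\ref{ass:main}(ii), the shifted sequence $\nu^+=(\nu^*_1,\dots,\nu^*_{N-1},-K\xi_N)$ lies in $\mc Z(z)$, and its last stage carries no penalty. By \eqref{eq:terminal}, that stage and the new terminal cost add up to at most $\|\xi_N\|_P^2$. Therefore
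\[
\phi(z)^2\le J(\nu^+,z)\le J(\nu^*,x)-h(x,\nu_0^*)\le\phi(x)^2-a^2\|x\|^2 .\qedhere
\]
\end{proof}

Let $\Omega_r=\{x\in\R^n\mid\phi(x)\le r\}$. We call a level $r>0$ \emph{admissible} if the closure of $\Omega_r$ lies in $\inter\Gamma_N$. Since $\Omega_r$ lies in the ball of radius $r/a$, every small $r$ is admissible. We first bound one step of the plant.

\begin{thm}[One-step bound for the plant]\label{thm:plant}
Let Assumption~\ref{ass:main} hold, let $\eps>0$, and let $r$ be admissible. Then $\Omega_r$ is a neighbourhood of the origin, and there are $\Lambda,\sigma,\delta>0$ and $\beta\in(0,1)$ such that $\phi(x)\le\Lambda\|x\|$ and
\begin{equation}\label{eq:plant-step}
\phi\big(Ax+Bq(S(x)+e,x)+d\big)\le\beta\phi(x)+\sigma(\|e\|+\|d\|)
\end{equation}
whenever $x\in\Omega_r$, $\|e\|\le\delta$ and $\|d\|\le\delta$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:plant}.
\end{proof}

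The constants depend on $\eps$, but $\beta<1$ for every $\eps$, because the penalty is part of the cost that the controller decreases. Next, we bound the effect of $\ell$ communication rounds.

\begin{thm}[One-step bound for the algorithm]\label{thm:algo}
Let Assumption~\ref{ass:main} hold, and let $\eps>0$ and $0<\alpha\le1/L$. For all $x\in\Gamma_N$, $\lambda\in\R^{Np}$ and $\ell\ge1$,
\[
\|\mc T^\ell(\lambda,x)-S(x)\|\le\eta(\ell)\|\lambda-S(x)\|,\qquad\eta(\ell)=\frac{6}{\ell\sqrt{\alpha\eps}} .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:algo}.
\end{proof}

In closed loop, the target $S(x_t)$ moves. Lemma~\ref{lem:value}(ii) gives $\|S(x)\|\le\phi(x)/\sqrt\eps$, so the triangle inequality bounds its displacement by $(\phi(x_t)+\phi(x_{t+1}))/\sqrt\eps$. This crude bound is enough for the main result.

\begin{thm}[LISS of the plant-algorithm interconnection]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\eps>0$ and $0<\alpha\le1/L$, and let $r$ be admissible. There are finite constants $\ell^*,\bar e,\bar d,C>0$ and $\rho\in(0,1)$ with the following property. If $\ell\ge\ell^*$, $x_0\in\Omega_r$, $\|e_0\|\le\bar e$ and $\|d\|_\infty\le\bar d$, then for all $t\ge0$
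\begin{equation}\label{eq:iss}
x_t\in\Omega_r\subseteq\Gamma_N\quad\text{and}\quad
\|(x_t,e_t)\|\le C\rho^t\|(x_0,e_0)\|+C\|d\|_\infty .
\end{equation}
In particular, \eqref{eq:loop} is LISS for every $\ell\ge\ell^*$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This contains Theorem~4 of \citet{belgioioso2022} and removes its upper bound on $\eps$. The region and the gains do not depend on $\ell\ge\ell^*$, and no constraint is required to be inactive.

Those authors also take all constraints to be inactive at the origin. If we assume this for the coupling constraints alone, the lower bound on $\ell$ disappears from the local statement.

\begin{thm}[LISS with a single round]\label{thm:one}
Let Assumption~\ref{ass:main} hold and let $\bar b>0$. Then \eqref{eq:loop} is LISS for all $\eps>0$, $\alpha>0$ and $\ell\ge1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:one}.
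\end{proof}

The reason is that, near the origin, one projection sets the multiplier estimate to zero, which is its optimal value. Theorems~\ref{thm:fista} and~\ref{thm:algo} are not used. Unlike Theorem~\ref{thm:main}, this argument only covers a neighbourhood in which the coupling constraints are slack.

\begin{remark}
Suppose that $\bar b>0$ and that $\mc X$, $\mc U$ and $\mc X_f$ are neighbourhoods of the origin. Then Theorem~\ref{thm:one} reduces to linear systems theory, in the manner of \citet{schulze2019}. For small $(\lambda,x)$ the local constraints are slack, so $v$ is linear and the bracket in \eqref{eq:proj} is negative. Hence $\mc T^\ell(\lambda,x)=S(x)=0$, and near the origin the loop reads
\[
x_{t+1}=A_0x_t+B_0e_t+d_t,\qquad e_{t+1}=0,
\]
where $B_0$ is constant and $A_0$ is the closed-loop matrix of unconstrained MPC. The unconstrained optimal cost is a positive definite quadratic form. By the shift in Lemma~\ref{lem:value}(iii), which now needs only \eqref{eq:terminal}, it decreases by at least $\frac12\|x\|_Q^2$ under $A_0$. So $A_0$ is Schur, and LISS follows.
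\end{remark}

\section{Illustrative Example}\label{sec:example}

We check by hand that the region in Theorem~\ref{thm:main} can contain states with an active coupling constraint. Take two scalar integrators $x^i_{t+1}=x^i_t+u^i_t+d^i_t$ that share the budget $u^1+u^2\le1$. Let
\[
N=1,\quad Q=R=K=I,\quad P=2I,\quad\mc X=\mc U=\R^2,\quad\mc X_f=[-\tfrac12,\tfrac12]^2 .
\]
Then $\Gamma_N=\{x\mid x^1+x^2\ge-2\}$ and Assumption~\ref{ass:main} holds. Completing the square gives
\[
2f(\nu,x)=\tfrac53\|x\|^2+3\big\|\nu+\tfrac23x\big\|^2 .
\]
Thus $\phi(x)^2\ge\frac56(x^1+x^2)^2$, and $r=\sqrt3$ is admissible for every $\eps>0$.

At $\hat x=(-0.9,-0.9)$, both entries of $v(\lambda,\hat x)$ equal $0.6-\lambda/3$ for $0\le\lambda\le0.6$. On this interval $\nabla\psi(\lambda,\hat x)=(\eps+\frac23)\lambda-0.2$, so
\[
S(\hat x)=\frac{0.6}{2+3\eps}>0,\qquad\phi(\hat x)^2=2.7+\frac{0.12}{2+3\eps}<3 .
\]
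Hence $\hat x\in\Omega_r$ for every $\eps$, and its multiplier is positive. By \eqref{eq:penalty}, the input $q(S(\hat x),\hat x)$ exceeds the budget by $0.6\eps/(2+3\eps)$. A small $\eps$ is therefore still useful for limiting constraint violation, although local stability does not require it.

\section{Conclusion}

We gave a short proof that the distributed suboptimal MPC scheme of \citet{belgioioso2022} is LISS, under Assumption~\ref{ass:main}, the usual step size bound and a large enough communication budget. One convex function measures the progress of the plant and bounds the multipliers, for every positive regularization parameter. When the coupling constraints are strict at the origin, one round is enough locally. As in the original theorem, the applied inputs may violate the coupling constraints during transients. We have not tried to make $\ell^*$ sharp.

\appendix

\section{Proof of Theorem~\ref{thm:plant}}\label{app:plant}

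The closure of $\Omega_r$ is a compact subset of $\inter\Gamma_N$. For some $\delta_0>0$, so is the set $\mc C$ of points at distance at most $\delta_0$ from it. A convex function that is finite on an open convex set is Lipschitz on each compact subset of that set \citep[Theorem~10.4]{rockafellar1970}. Hence $\phi$ is $\Lambda$-Lipschitz on $\mc C$ for some $\Lambda>a$.

Since $\phi(0)=0$, we have $\phi(x)\le\Lambda\|x\|$ on $\mc C$. As $\mc C$ contains a ball around the origin, so does $\Omega_r$.

Let $x\in\Omega_r$ and $z=Ax+Bq(S(x),x)$. Lemma~\ref{lem:value}(iii) gives
\[
\phi(z)\le\beta\phi(x),\qquad\beta=\sqrt{1-a^2/\Lambda^2},
\]
so $z\in\Omega_r$. Put $L_1=1+\|B\|L_v$ and $\delta=\delta_0/(2L_1)$. By Lemma~\ref{lem:dual}(i), the argument of $\phi$ on the left of \eqref{eq:plant-step} is within distance $L_1(\|e\|+\|d\|)\le\delta_0$ of $z$. It therefore lies in $\mc C$, and \eqref{eq:plant-step} follows with $\sigma=\Lambda L_1$. \qed

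\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

As in \citet{belgioioso2022}, we combine the rate with strong convexity. For $j\ge1$ we have $\mu_j\ge0$, so $\frac\eps2\|\mu_j-S(x)\|^2\le\psi(\mu_j,x)-\psi(S(x),x)$. Theorem~\ref{thm:fista} then gives
\[
\|\mu_j-S(x)\|\le\frac{2\|\lambda-S(x)\|}{(j+1)\sqrt{\alpha\eps}} .
\]
This also holds for $j=0$, because $\alpha\eps\le\alpha L\le1$. The output of the algorithm is the extrapolated point $y_\ell$. The momentum coefficient in \eqref{eq:momentum} lies in $[0,1]$, so
\[
\|y_\ell-S(x)\|\le2\|\mu_\ell-S(x)\|+\|\mu_{\ell-1}-S(x)\|\le\eta(\ell)\|\lambda-S(x)\|,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $\Lambda,\sigma,\delta,\beta$ from Theorem~\ref{thm:plant} and set
\begin{gather*}
\rho=\frac{1+\beta}2,\qquad c=\max\Big\{\frac{\sigma}{\rho-\beta},\frac r\delta\Big\},\qquad
\ell^*=\frac6{\sqrt{\alpha\eps}}\Big(2+\frac{3c}{\sqrt\eps}\Big),\\
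\bar e=\frac rc,\qquad\bar d=\min\Big\{\delta,\frac{(1-\rho)r}\sigma\Big\}.
\end{gather*}
Let $W_t=\max\{\phi(x_t),c\|e_t\|\}$, so that $W_0\le r$. We show that $W_t\le r$ implies
\begin{equation}\label{eq:step}
W_{t+1}\le w:=\rho W_t+\sigma\|d_t\| .
\end{equation}
Note that $w\le r$ by the choice of $\bar d$, and that $W_t\le2w$ because $\rho\ge\frac12$.

\emph{Plant.} We have $x_t\in\Omega_r$ and $\|e_t\|\le r/c\le\delta$. Theorem~\ref{thm:plant} gives
\begin{equation}\label{eq:step-x}
\phi(x_{t+1})\le(\beta+\sigma/c)W_t+\sigma\|d_t\|\le w .
\end{equation}
In particular $x_{t+1}\in\Omega_r\subseteq\Gamma_N$, so $\lambda_{t+1}$ is well defined.

\emph{Algorithm.} Recall that $\lambda_t=e_t+S(x_t)$. By Theorem~\ref{thm:algo} and Lemma~\ref{lem:value}(ii),
\begin{equation}\label{eq:step-e}
c\|e_{t+1}\|\le c\,\eta(\ell)\big(\|e_t\|+\|S(x_t)\|+\|S(x_{t+1})\|\big)
\le\eta(\ell)\Big(2+\frac{3c}{\sqrt\eps}\Big)w\le w,
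\end{equation}
where the last step uses $\ell\ge\ell^*$. This proves \eqref{eq:step}.

By induction, $W_t\le r$ for all $t$, and iterating \eqref{eq:step} gives
\[
W_t\le\rho^tW_0+\frac{\sigma}{1-\rho}\|d\|_\infty .
\]
On $\Omega_r$ we have $a\|x\|\le\phi(x)\le\Lambda\|x\|$. So $W_t$ lies between two fixed positive multiples of $\|(x_t,e_t)\|$, and \eqref{eq:iss} follows. Since $\Omega_r$ is a neighbourhood of the origin, the loop is LISS. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Let $x\in\Gamma_N$. By Lemma~\ref{lem:value} and positive definiteness of $R$, the norms of $x$, $S(x)$ and $v(S(x),x)$ are at most a constant times $\phi(x)$. By Lemma~\ref{lem:dual}(i), it follows that
\[
\lambda+\alpha\big(g(v(\lambda,x),x)-\eps\lambda\big)\to-\alpha b<0\qquad\text{as }\phi(x)+\|\lambda\|\to0 .
\]
Choose $s>0$ such that this vector is negative whenever $\phi(x)\le s$ and $\|\lambda\|\le s$. For such a pair, \eqref{eq:ada} gives $\mu_1=0$, and $y_1=0$ because $\theta_0=1$. The pair $(0,x)$ satisfies the same bounds, so all later iterates vanish and $\nabla\psi(0,x)>0$. Hence
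\begin{equation}\label{eq:zero}
\mc T^\ell(\lambda,x)=0=S(x)\qquad\forall\ell\ge1 .
\end{equation}

Fix $\Lambda,\sigma,\delta,\beta,\rho,c$ as in Appendix~\ref{app:main} for some admissible level. The inequalities they satisfy remain true at every smaller level. Reduce the level $r$ until $r\le s$ and $r/c+r/\sqrt\eps\le s$, and define $\bar e$ and $\bar d$ with this $r$.

If $W_t\le r$, then $\|\lambda_t\|\le\|e_t\|+\|S(x_t)\|\le s$, and \eqref{eq:step-x} gives $\phi(x_{t+1})\le r\le s$. So $e_{t+1}=0$ by \eqref{eq:zero}. This replaces \eqref{eq:step-e}, the only step of Appendix~\ref{app:main} that restricts $\alpha$ or $\ell$. Thus \eqref{eq:step} holds, and \eqref{eq:iss} follows as before. \qed

\end{document}
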